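# Error bounds for product-type merit functions and the classification of cones with finitely many faces up to rotation

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao, Guo, Qi and Chen built merit functions for the circular cone complementarity problem from a bilinear product, and expected the idea to extend to other nonsymmetric cones. We study when such merit functions give Lipschitz error bounds. For any proper cone, at a strictly complementary solution with positive definite Jacobian, we show that a single dimension count decides the question. This leads to our main theorem: a proper cone has finitely many exposed faces up to orthogonal automorphisms if and only if it is spectral polyhedral, that is, invariant under a polar representation and polyhedral on a section. As a consequence, among semialgebraic proper cones, a product made of the inner product and skew-symmetric forms can give Lipschitz error bounds for generic strongly monotone affine problems exactly on the spectral polyhedral ones. The last step of the proof uses the classification of isoparametric submanifolds.

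**Keywords** Cone complementarity problem · Merit function · Error bound · Polar representation · Isoparametric submanifold

## 1 Motivation and introduction

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed and solid) with dual cone $K^*$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The cone complementarity problem asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Over a symmetric cone, the last equation can be written with the Jordan product. Miao, Guo, Qi and Chen [15] found a bilinear substitute for this product on the circular cone and used it to construct complementarity functions and merit functions. They expected the construction to help with other nonsymmetric cones, and they pointed to the matrix norm cones of [7] as relatives of the circular cone. We ask for which cones it succeeds.

A *product* for $K$ is a bilinear map $\bullet:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ whose first component is $\langle x,y\rangle$ and which vanishes on

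$$C(K):=\{(x,y)\in K\times K^*\mid \langle x,y\rangle=0\}.$$

We call it *skew* if its other components are skew-symmetric forms. A skew product expresses that complementary vectors commute, as in $XY-YX=0$ for semidefinite matrices or the collinearity of $x_2$ and $y_2$ in [15, Theorem 3.1]. Each product yields the continuously differentiable merit function

$$f(x):=\tfrac12\|x\bullet F(x)\|^2+\tfrac12\operatorname{dist}(x,K)^2+\tfrac12\operatorname{dist}(F(x),K^*)^2. \tag{2}$$

This is the third merit function of [15], without the projection applied there to the product.

Every cone has the trivial product $\langle x,y\rangle$, so the issue is quality rather than existence. We say that $f$ gives a *Lipschitz error bound* at a solution $\bar x$ if, for some $\kappa$,

$$\|x-\bar x\|\le\kappa f(x)^{1/2}\quad\text{for all $x$ near $\bar x$}. \tag{3}$$

This is the best possible exponent. The global bound in [15, Theorem 4.6] has exponent $1/4$.

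Earlier work on products counts their independent components, which gives the bilinearity or Lyapunov rank [12,18]. That number does not decide (3). Error bounds under strict complementarity are known for other residuals and many individual cones; see, for example, [8]. We obtain three results.

1. For every proper cone and every product, we decide (3) at strictly complementary solutions with positive definite Jacobian (Theorem 3.1).
2. A proper cone has finitely many exposed faces up to orthogonal automorphisms if and only if it is *spectral polyhedral* (Theorem 4.1). Informally, it is then defined by finitely many symmetric linear inequalities in generalized eigenvalues or singular values.
3. A semialgebraic proper cone has a skew product that gives (3) for generic strongly monotone affine problems if and only if it is spectral polyhedral (Theorem 5.1).

The second result is the main one. Its "if" part is due to Biliotti, Ghigi and Heinzner [2]; see also [19] for symmetric matrices. In the other direction, the closest result we know is that of Farran, Madden and Robertson [9,14], surveyed in [1]. They showed that a convex body whose symmetry group is *transitive on maximal flags* of faces comes from a polar representation. We assume only finitely many orbits of individual faces. The difficulty is that this hypothesis gives no evident control of the stabilizer of a face on its subfaces, so induction on the group is not available.

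## 2 Preliminaries

Faces are nonempty. For a face $E$ of $K$, let $[E]$ be its span, $P_E$ the orthogonal projector onto $[E]$, and $E^\triangle:=K^*\cap E^\perp$ its conjugate face. The same notation applies to faces of $K^*$. We write $\operatorname{ri}$ and $\operatorname{rbd}$ for relative interior and relative boundary, and $\Pi_K$ for the projection onto $K$.

By Moreau's decomposition, $(x,y)\mapsto x-y$ is a homeomorphism from $C(K)$ onto $\mathbb R^n$. A pair is *strictly complementary* if $x\in\operatorname{ri}E$ and $y\in\operatorname{ri}E^\triangle$ for an exposed face $E$. Positive definite matrices need not be symmetric.

A matrix $L$ satisfies $\langle Lx,y\rangle=0$ on $C(K)$ if and only if it belongs to the Lie algebra $\mathfrak g$ of the linear automorphism group $\operatorname{Aut}K$ [12]. In particular,

$$\mathfrak g[E]\perp E^\triangle\quad\text{for every face }E. \tag{4}$$

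**Lemma 2.1** *Let $E$ be a face, $x\in\operatorname{ri}E$ and $y\in E^\triangle$.*

(a) *For $L\in\mathfrak g$, we have $Lx\in[E]$ if and only if $\exp(tL)E=E$ for all $t$.*

(b) *The form $(L,L')\mapsto\langle L'Lx,y\rangle$ on $\mathfrak g$ is symmetric and positive semidefinite.*

*Proof* (a) If $Lx\in[E]$, then $cx\pm Lx\in K$ for some $c>0$. Hence $x(t)=\exp(tL)x$ satisfies $cx(t)\pm\dot x(t)\in K$. Integration gives $e^{-c|t|}x\le x(t)\le e^{c|t|}x$ in the order of $K$, so $x$ and $x(t)$ generate the same face. The converse is clear.

(b) Symmetry holds because $L'L-LL'\in\mathfrak g$. Semidefiniteness holds because $\langle\exp(tL)x,y\rangle$ is minimal at $t=0$. □

A compact connected group $\Gamma\subset O(n)$ is *polar* if some subspace $\Sigma$, called a *section*, meets every orbit and does so orthogonally. Such a group has the same orbits as the isotropy representation of a symmetric space [6].

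**Definition 2.1** The cone $K$ is *spectral polyhedral* if it is invariant under a polar group with a section $\Sigma$ for which $K\cap\Sigma$ is polyhedral.

Examples are polyhedral cones, symmetric cones, circular cones, and the epigraphs of the spectral, nuclear and Ky Fan norms.

A submanifold of $\mathbb R^n$ is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We use the following known facts.

**(I1)** [17, Chapter 6] Suppose a compact connected manifold is immersed isoparametrically in $\mathbb R^n$, with image $M$ in a sphere about $0$. Then $M$ is embedded, and its parallel and focal submanifolds, called *leaves*, partition $\mathbb R^n$. There is an orthogonal splitting $\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_k$ in which $M$ is the product of a point of $V_0$ and full irreducible isoparametric submanifolds $M_j\subset V_j$. The leaves split accordingly. If every $M_j$ is (extrinsically) homogeneous, the leaves are the orbits of a polar group that fixes $V_0$, and the normal spaces of $M$ are sections.

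**(I2)** If $M_j$ has codimension one in $V_j$, it is a sphere. If it has codimension at least three, it is homogeneous [20].

**(I3)** An inhomogeneous isoparametric hypersurface of a sphere is of Clifford type [3–5,16]. Such a hypersurface is defined by anticommuting symmetric involutions $S_0,\dots,S_m$ of $\mathbb R^{2l}$ [10]. It has four principal curvatures, with multiplicities $m$ and $l-m-1$. Here $l$ is a multiple of $d(m)$, where $d(1),\dots,d(8)=1,2,4,4,8,8,8,8$ and $d(m+8)=16d(m)$. Its focal submanifolds in the unit sphere are

$$M_+=\{x\mid\langle S_ix,x\rangle=0\ \forall i\},\qquad M_-=\Big\{x\ \Big|\ \sum c_iS_ix=x\text{ for some unit }c\Big\}.$$

It is homogeneous if $m\le2$, or if $m=4$ and $S_0\cdots S_4=\pm I$.

## 3 Products and error bounds for proper cones

The components of a product are forms $\langle L_ix,y\rangle$ with $L_i\in\mathfrak g$ and $L_1=I$. Let $\mathfrak l$ be the span of the $L_i$. For a strictly complementary pair $(x,y)$ with face $E$, define the *defect*

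$$\delta:=n-\dim E^\triangle-\dim([E]+\mathfrak lx).$$

It is nonnegative by (4). We also put

$$S:=[E]\times[E^\triangle]+\{(Lx,-L^Ty)\mid L\in\mathfrak l\}.$$

By Lemma 2.1(a), $Lx\in[E]$ implies $L^Ty\in[E^\triangle]$. Together with (4) and Lemma 2.1(b), this gives

$$\dim S=n-\delta,\qquad\langle u,v\rangle\le0\quad\text{for all }(u,v)\in S. \tag{5}$$

**Theorem 3.1** *Let $K$ be a proper cone with a product. Let $x$ solve (1), with $(x,y)=(x,F(x))$ strictly complementary.*

(a) *If $\delta>0$, then the error bound (3) fails at $x$.*

(b) *If $\delta=0$ and $F'(x)$ is positive definite, then (3) holds at $x$.*

*Proof* The tangent cones of $K$ at $x$ and of $K^*$ at $y$ are the dual cones $(E^\triangle)^*$ and $E^*$. Put $v=F'(x)u$. Uniformly over unit vectors $u$,

$$\lim_{t\downarrow0}\frac{2f(x+tu)}{t^2}=\|u\bullet y+x\bullet v\|^2+\operatorname{dist}(u,(E^\triangle)^*)^2+\operatorname{dist}(v,E^*)^2.$$

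Suppose the right side vanishes. Then the nonnegative numbers $\langle u,y\rangle$ and $\langle x,v\rangle$ have sum zero, and strict complementarity gives $u\perp E^\triangle$ and $v\perp E$. Hence (3) fails exactly when the graph of $F'(x)$ contains a nonzero element of

$$Z:=\{(u,v)\mid u\perp E^\triangle,\ v\perp E,\ \langle Lu,y\rangle+\langle Lx,v\rangle=0\ \ \forall L\in\mathfrak l\}.$$

This space is the annihilator of $S$ for the symplectic form $\langle u,v'\rangle-\langle v,u'\rangle$. So $\dim Z=n+\delta$, which proves (a).

By (4) and Lemma 2.1(b), $S\subset Z$. If $\delta=0$, then $Z=S$, and (b) follows from (5). □

For positive definite $M$ and $F(x)=Mx+q$, problem (1) has a unique solution, and $(x,y)\mapsto q=y-Mx$ is a homeomorphism from $C(K)$ onto $\mathbb R^n$. We say that a product gives a *generic error bound for $M$* if (3) holds for almost every $q$.

**Corollary 3.1** *Suppose that $\operatorname{Aut}K$ has countably many orbits of exposed faces. Then a product with $\mathfrak l=\mathfrak g$ gives a generic error bound for every positive definite $M$.*

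*Proof* Over the orbit of an exposed face $E$, consider the vector bundle with fibre $[E]\times[E^\triangle]$. It has dimension $n-\delta$ by Lemma 2.1(a), and $y-Mx$ is a smooth map on it. If $\delta>0$, the image is a null set. If $\delta=0$, the relative boundaries of the sets $E\times E^\triangle$ still have null image. Every complementary pair lies in some $E\times E^\triangle$, so Theorem 3.1(b) applies for almost every $q$. □

**Remark 3.1** The corollary covers all homogeneous cones, by [11]. It also covers the exponential cone $\operatorname{cl}\{x_1\ge x_2e^{x_3/x_2},\ x_2>0\}$ and the power cones $\{x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$. For these two, it suffices to add to $\langle x,y\rangle$ the single component $x_1y_1+x_2y_3$ or $(1-\alpha)x_1y_1-\alpha x_2y_2$, respectively.

In contrast, a $p$-order cone with $1<p<\infty$, $p\ne2$ and $n\ge3$ has $\mathfrak g=\mathbb RI$ [12]. Then $\delta=n-2$, so no product gives (3) at any solution with $x\ne0\ne F(x)$.

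## 4 Cones with finitely many orbits of faces

In this section, $H\subset O(n)$ is a compact group that preserves $K$ and has finitely many orbits of exposed faces. Passing to the identity component, we take $H$ connected, with Lie algebra $\mathfrak h$. The same hypothesis holds for $K^*$, so every statement below has a dual version.

By separation, $\operatorname{int}K\cap\operatorname{int}K^*$ is nonempty. Averaging gives an $H$-fixed point $e$ in it.

Let $\mathcal F$ be the set of exposed faces, viewed as a finite disjoint union of compact manifolds $H/H_E$. Faces near $E$ can be written as $hE$, with $h$ near $I$ and depending smoothly on the face. Inclusion is a closed relation on $\mathcal F$, and $\dim E$ and $\|P_Ee\|$ are locally constant.

### 4.1 Faces and facets

**Lemma 4.1** *Every face $E$ is exposed. For $x\in\operatorname{ri}E$ and $y\in\operatorname{ri}E^\triangle$, the following hold.*

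(a) $[E]+\mathfrak hx=(E^\triangle)^\perp$.

(b) *The set $H\cdot\operatorname{ri}E$ is a submanifold with this tangent space at $x$. The map sending a point to its face is a submersion onto the orbit of $E$.*

(c) *If $L\in\mathfrak h$ is not in the Lie algebra $\mathfrak h_E$ of $H_E$, then $\langle Lx,Ly\rangle\neq0$.*

*Proof* Take any $x\in K$. Let $E$ be the smallest exposed face containing $x$, and let $y\in\operatorname{ri}E^\triangle$. The bundle

$$\mathcal B=\{(E',x',y')\mid E'\in H\cdot E,\ x'\in E',\ y'\in\operatorname{ri}E'^\triangle\}$$

is a topological manifold whose boundary is given by $x'\in\operatorname{rbd}E'$. It maps continuously and injectively to $C(K)$.

Let $(x_k,y_k)\to(x,y)$ in $C(K)$, and put $E_k=K\cap y_k^\perp$. Every cluster point of $(E_k)$ in $\mathcal F$ contains $x$ and is orthogonal to $y$, so it equals $E$. Thus $(E_k,x_k,y_k)$ eventually lies in $\mathcal B$ and tends to $(E,x,y)$. A compact neighborhood of $(E,x,y)$ is therefore mapped homeomorphically onto a neighborhood in $C(K)\cong\mathbb R^n$. Consequently $x\in\operatorname{ri}E$, which shows that all faces are exposed. Moreover,

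$$\dim H/H_E+\dim E+\dim E^\triangle=n.$$

By Lemma 2.1(a) and (4), $L\mapsto Lx$ injects $\mathfrak h/\mathfrak h_E$ into $(E^\triangle)^\perp/[E]$. The dimensions agree, which proves (a). It also follows that the bundle with fibre $\operatorname{ri}E$ is injectively immersed in $\mathbb R^n$. It is embedded, because a cluster face that contains $x$ and has the dimension of $E$ equals $E$. This proves (b).

Finally, if $\langle Lx,Ly\rangle=0$, then $Lx\perp\mathfrak hy$ by Lemma 2.1(b). Also $Lx\perp E^\triangle$. The dual of (a) gives $Lx\in[E]$, so $L\in\mathfrak h_E$. □

A *facet* of a face $D$ is a maximal proper face of $D$. Its codimension may exceed one. Let $\mathcal M(D)$ be the set of facets of $D$. For faces $A\subsetneq D$, put

$$N(A,D):=[D]\cap D^*\cap A^\perp.$$

This is the pointed cone of inner normals of $D$ along $A$.

**Lemma 4.2** *Let $D\ne\{0\}$ be a face.*

(a) *Along the relative interior of a facet $E$, the cone $D$ has a unique inner unit normal $\nu(E,D)\in[D]$. It depends smoothly on $(E,D)$, and $P_D[E^\triangle]=\mathbb R\nu(E,D)$. Conversely, a face $E\subsetneq D$ with $\operatorname{rank}P_DP_{E^\triangle}\le1$ is a facet.*

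(b) *Every face of $D$ close to a facet $E$ is a facet. The set $\mathcal M(D)$ is a compact submanifold of $\mathcal F$, of dimension $\dim D-\dim E-1$ at $E$. The derivative of $\nu(\cdot,D)$ at $E$ is an isomorphism onto $[D]\cap E^\perp\cap\nu(E,D)^\perp$.*

(c) *The cone $N(A,D)$ equals $P_D(A^\triangle)$ and is generated by the normals of the facets containing $A$. Each vector in its relative boundary is orthogonal to some point of $D\setminus A$.*

*Proof* (a) Let $x\in\operatorname{ri}E$ and let $x_k\in\operatorname{rbd}D$ tend to $x$. A cluster point of the minimal faces of the $x_k$ is a proper face of $D$ containing $E$, so it is $E$. Hence, near $x$, the set $\operatorname{rbd}D$ lies in $H\cdot\operatorname{ri}E$.

Take $y\in\operatorname{ri}E^\triangle$, so that $P_Dy\ne0$. By Lemma 4.1(b), the relative boundary of the tangent cone of $D$ at $x$ is orthogonal to $y$. That tangent cone is therefore a half-space of $[D]$, with normal

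$$\nu(E,D)=P_Dy/\|P_Dy\|. \tag{6}$$

Averaging over stabilizers gives an equivariant choice $y=y_E$, so $\nu$ is smooth. Uniqueness of the normal gives $P_D[E^\triangle]=\mathbb R\nu$. For the converse, if $E\subsetneq E'\subsetneq D$, then $P_Dy_E$ and $P_Dy_{E'}$ are independent.

(b) Compactness follows from the rank criterion. Suppose faces $E_k\subset D$ tend to the facet $E$. Any facets $E_k'\supset E_k$ also tend to $E$, so $E_k=E_k'$ eventually by dimension.

Thus $\operatorname{rbd}D$ is a $C^1$ hypersurface of $[D]$ near $x$. By (6) and Lemma 4.1(b), its normal is the restriction of a smooth function of the point, so the hypersurface is smooth. It is locally a union of fibres of the submersion in Lemma 4.1(b). Hence $\mathcal M(D)$ is a submanifold of the stated dimension.

A nonzero tangent vector of $\mathcal M(D)$ comes from a curve $h(s)E$ with $h(0)=I$ and $L=\dot h(0)\notin\mathfrak h_E$. For $x\in E$ we have $Lx\in[D]\cap\nu^\perp$. Differentiating $\langle h(s)x,\nu(s)\rangle=0$ gives $\dot\nu\perp E$, and clearly $\dot\nu\perp\nu$. For $x\in\operatorname{ri}E$, formula (6) and Lemma 4.1(c) give

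$$\langle Lx,\dot\nu\rangle=\langle Lx,Ly\rangle/\|P_Dy\|\ne0.$$

So the derivative is injective, and it is onto by dimension.

(c) Every point of $\operatorname{rbd}D$ lies in a facet, so the facet normals define $D$ inside $[D]$. They form a compact subset of the pointed cone $[D]\cap D^*$, and hence generate it. The face $N(A,D)$ is generated by those orthogonal to $A$. These lie in $P_D(A^\triangle)$ by (6), and the inclusion $P_D(A^\triangle)\subset N(A,D)$ is clear.

Let $v\in\operatorname{rbd}N(A,D)$. Choose $u\in[D]$ that is nonnegative on $N(A,D)$, zero at $v$, and not identically zero on $N(A,D)$. Then

$$P_{A^\triangle}u\in N(D^\triangle,A^\triangle)=P_{A^\triangle}(D),$$

by the dual of what was just proved. So some $z\in D$ agrees with $u$ as a functional on $A^\triangle$, and hence on $N(A,D)$. This $z$ is orthogonal to $v$ and is not in $A$. □

### 4.2 Central flags

A *flag* of length $r$ is a chain $\{0\}=E_0\subset\dots\subset E_r=K$ in which each face is a facet of the next. Let $\mathcal X_r\subset\mathcal F^{r+1}$ be the set of these flags. It is compact by the rank criterion.

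Choosing the faces from the top down exhibits $\mathcal X_r$ as an iterated bundle with fibres in the $\mathcal M(E_j)$, locally trivialized by $H$. So $\mathcal X_r$, if nonempty, is a smooth manifold of dimension $n-r$.

The *normals* $\nu_j=\nu(E_{j-1},E_j)$ of a flag are orthonormal. They determine the flag, because $E_{j-1}=E_j\cap\nu_j^\perp$. The map from a flag to its normals is also an immersion: apply Lemma 4.2(b) to the highest face with nonzero velocity.

**Definition 4.1** A flag is *central* if $e\in\operatorname{span}\{\nu_1,\dots,\nu_r\}$ and $\nu_j\in[E_{j-1}^\triangle]$ for every $j$.

For a central flag,

$$P_{E_j}e=\sum_{i\le j}\langle e,\nu_i\rangle\nu_i,\qquad P_{E_j^\triangle}e=e-P_{E_j}e. \tag{7}$$

We find such flags by dropping successive perpendiculars, as in the classical construction of an orthoscheme.

**Lemma 4.3** *For some $r$, some connected component $X$ of $\mathcal X_r$ consists of central flags. For $t\in X$, let $\sigma_t:\mathbb R^r\to\mathbb R^n$ be the isometry whose columns are the normals of $t$. Then $\sigma_t^Td\sigma_t=0$, and $e=\sigma_t\bar e$ for a constant vector $\bar e$.*

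*Proof* Let $D\neq\{0\}$ be a face with $a=P_De\in\operatorname{ri}D$, for instance $D=K$. Let $x$ be a point of $\operatorname{rbd}D$ nearest to $a$. A ball inscribed in $D$ touches the boundary at $x$, so $a-x$ is the only normal direction there. Since faces are exposed, the face $E$ with $x\in\operatorname{ri}E$ is a facet of $D$. Also $P_Ee=P_Ea=x$.

Repeating this step gives a flag with $a_j:=P_{E_j}e\in\operatorname{ri}E_j$ for all $j$. This condition depends only on the orbit of each face, so it holds on the whole component $X$ of the flag.

For every flag in $X$, the vector $e-a_j$ is orthogonal to $[E_j]$. It is also orthogonal to $\mathfrak ha_j$, because $\mathfrak h$ is skew and annihilates $e$. So $e-a_j\in[E_j^\triangle]$ by Lemma 4.1(a). The nonzero vector $a_j-a_{j-1}$ therefore lies in $[E_j]\cap[E_{j-1}^\triangle]$, and it is a multiple of $\nu_j$ by Lemma 4.2(a). These vectors sum to $e$, so the flag is central. Their lengths are constant on $X$, so $\bar e$ is constant.

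For $i<j$, the derivative of $\nu_i$ lies in $[E_i]+\mathfrak h[E_i]$, whereas $\nu_j\in[E_i^\triangle]$. So $\langle d\nu_i,\nu_j\rangle=0$ by (4). Orthonormality gives the remaining cases. □

Fix this $X$. A *parallel flag* is a continuous map $\varphi:X\to\mathcal X_r$ such that each $\varphi(t)$ is central and has normals $\sigma_tu_1,\dots,\sigma_tu_r$, for a fixed orthonormal basis $(u_j)$ of $\mathbb R^r$. The inclusion of $X$ is an example. A parallel flag is injective, so by invariance of domain its image is a whole component of $\mathcal X_r$.

The next lemma is the heart of the proof.

**Lemma 4.4** *Let $\varphi$ be a parallel flag and $1\le i<r$. Suppose that $\bar e$ is not orthogonal to both $u_i$ and $u_{i+1}$. Then there is a parallel flag that differs from $\varphi$, at every $t$, exactly in the $i$-th face.*

*Proof* Suppressing $t$, write $A\subset E\subset D$ for $E_{i-1}\subset E_i\subset E_{i+1}$, and put $N=N(A,D)$. The plane $R=\operatorname{span}\{\nu_i,\nu_{i+1}\}$ lies in $[D]\cap[A^\triangle]$, and hence in the span of $N$. By (7), the projection of $e$ onto $R$ is

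$$\varepsilon=P_De-P_Ae=e-P_Ae-P_{D^\triangle}e=\beta\nu_i+\gamma\nu_{i+1}, \tag{8}$$

where $\beta$ and $\gamma$ are constants, not both zero.

*Case 1: $\dim N\ge3$ at some $t$.* The unit vectors of $\operatorname{rbd}N$ form a connected topological sphere $Y$ of dimension $\dim N-2$. Let $Y_0\subset Y$ consist of the vectors $\nu(E',D)$ for which replacing $E$ by $E'$ gives a flag in $\varphi(X)$. This set is nonempty and compact.

We show that $Y_0$ is open in $Y$. Let $v_k\in Y$ tend to $\nu(E',D)\in Y_0$. By Lemma 4.2(c), the faces $D\cap v_k^\perp$ strictly contain $A$. Their cluster points strictly contain $A$ and lie in $E'$, so the faces converge to $E'$. For large $k$, Lemma 4.2(b) shows that they are facets of $D$. After transport to $E'$ by $H$, it also shows that $A$ is a facet of them. The resulting flags lie in the open set $\varphi(X)$. Hence $Y_0=Y$.

By (8), $\langle v,\varepsilon\rangle=\gamma$ for all $v\in Y$. So $Y$ is contained in a round sphere of the same dimension with axis $\varepsilon$, and therefore equals it. In particular, $\beta\ne0$.

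Let $\rho$ be the reflection of $R$ in the line $\mathbb R\varepsilon$. Then $\rho\nu_{i+1}\in Y$, so $E'=D\cap(\rho\nu_{i+1})^\perp\ne E$ gives a central flag. By (8), its $i$-th normal is $\rho\nu_i$. The new normals thus have fixed coordinates in the frame $\sigma_t$.

The condition $\dim N\ge3$ is open in $t$, since it is a lower bound on a rank. It is also closed, since $N$ then contains a circle of unit vectors of fixed radius, and such circles survive in the limit. So it holds on all of $X$, and the new flags form a parallel flag.

*Case 2: $\dim N=2$ for all $t$.* By Lemma 4.2(c), exactly two facets $E$ and $E'$ of $D$ contain $A$. Any face strictly between $A$ and $D$ is exposed by a boundary ray of $N$, so it is one of these two. Replacing $E$ by $E'$ therefore gives a flag $\varphi'(t)$.

The map $\varphi'$ is continuous. Otherwise $E'(t_k)\to E(t)$ along some sequence $t_k\to t$. Both unit generators of $N(t_k)$ would then tend to $\nu_{i+1}(t)$, and so would the direction of $P_Dy_A\in N(t_k)$. This is impossible, because the limit of $P_Dy_A$ exposes $A(t)$ in $D(t)$.

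Since $\varphi'(t)$ determines $\varphi(t)$, the map $\varphi'$ is also injective. So $X'=\varphi'(X)$ is a component of $\mathcal X_r$, and we work on this compact smooth manifold. On $X'$, consider the smooth unit vectors

$$v=\nu(E',D),\qquad w=\nu(E'^\triangle,A^\triangle).$$

The operator $P_DP_{A^\triangle}$ and its transpose have rank two, so both have range $R$. Hence $v,w\in R$. Moreover, $w$ is a multiple of $P_{A^\triangle}x$ for $x\in\operatorname{ri}E'$, and $\langle P_{A^\triangle}x,v\rangle=\langle x,v\rangle=0$. So $(v,w)$ is an orthonormal basis of $R$.

The vectors $v$ and $\nu_{i+1}$ are never parallel, so the angle between them is a continuous function $\theta:X'\to(0,\pi)$. By (8), up to sign and an additive constant, $\theta$ is an angular coordinate of the smooth vector $(\langle\varepsilon,v\rangle,\langle\varepsilon,w\rangle)$, which has constant nonzero length. So $\theta$ is smooth. We claim that at each critical point of $\theta$,

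$$w\in[E'],\qquad v\in[E'^\triangle]. \tag{9}$$

Keep $D$ and the faces above it fixed. Move $E'$ along any curve $h(s)E'$ in $\mathcal M(D)$, and move the lower faces by $h(s)$. With $L=\dot h(0)$, formula (8) gives $\dot\varepsilon=-LP_Ae$, which is orthogonal to $R$ by (4). At a critical point we thus have

$$0=\langle\varepsilon,\dot v\rangle=\langle\varepsilon,w\rangle\langle w,\dot v\rangle,\qquad 0=\langle\varepsilon,\dot w\rangle=-\langle\varepsilon,v\rangle\langle w,\dot v\rangle.$$

Since $\varepsilon\ne0$, we get $\langle w,\dot v\rangle=0$. By Lemma 4.2(b), $\dot v$ ranges over $[D]\cap E'^\perp\cap v^\perp$. Hence $w\in[E']$.

Dually, keep $A$ and the faces below it fixed. Move $E'^\triangle$ in $\mathcal M(A^\triangle)$ and carry the upper faces along. Now $\dot\varepsilon=-LP_{D^\triangle}e\perp R$, and the same computation gives $v\in[E'^\triangle]$. This proves (9).

At a maximum of $\theta$, relations (8) and (9) give

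$$e\in[E']+[E'^\triangle]. \tag{10}$$

This condition depends only on the orbit of $E'$, so it holds on all of $X'$. Consequently $\varepsilon=\varepsilon_1+\varepsilon_2$ everywhere, with

$$\varepsilon_1=P_{E'}e-P_Ae\in[E'],\qquad\varepsilon_2\in[E'^\triangle].$$

Since $\varepsilon_1=\varepsilon-\varepsilon_2\in[A^\triangle]$, we have $\varepsilon_1=P_{A^\triangle}\varepsilon_1\in\mathbb Rw$. Similarly $\varepsilon_2\in\mathbb Rv$. Therefore

$$\langle\varepsilon,w\rangle^2=\|P_{E'}e\|^2-\|P_Ae\|^2$$

is constant on $X'$. So $\theta$ takes finitely many values and is constant.

Every point of $X'$ is now critical, and (9) holds everywhere. By Lemma 4.2(a), $w=\pm\nu(A,E')$. The new flags are thus central, and their normals have constant coordinates. □

### 4.3 The polyhedral section

**Lemma 4.5** *There is a proper polyhedral cone $Q\subset\mathbb R^r$ such that, for every $t\in X$,*

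$$\sigma_t^{-1}(K)=Q,\qquad\sigma_t^{-1}(K^*)=Q^*,\qquad\Pi_K\sigma_t=\sigma_t\Pi_Q. \tag{11}$$

*Proof* For a parallel flag, put $Q_j(t)=\sigma_t^{-1}(E_j(t))\subset\operatorname{span}\{u_1,\dots,u_j\}$. If $x\in\operatorname{ri}E_{j-1}$, then $x+s\nu_j\in\operatorname{ri}E_j$ for small $s>0$. So, for any flag, some combination $\sum_{i\le j}s_i\nu_i$ lies in $\operatorname{ri}E_j$. It follows that $Q_j(t)$ has dimension $j$, determines $E_j(t)$, and has $Q_{j-1}(t)$ as an exposed face.

We prove the following by induction on $i$, for all parallel flags at once:

> $Q_i(t)$ is polyhedral and independent of $t$, and each of its facets is the cone $Q_{i-1}$ of a parallel flag with the same faces in positions $\ge i$.

The case $i=1$ is trivial. Assume the statement for some $i<r$, and fix a parallel flag $\varphi$. Let $\mathcal R$ be the set of cones $Q_i$ of the parallel flags that agree with $\varphi$ in positions $\ge i+1$. They are polyhedral $i$-dimensional faces of every $Q_{i+1}(t)$.

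The set $\mathcal R$ is finite. Otherwise, fix $t$ and take a convergent sequence of flags giving distinct members. Choose the coefficients $s_j$ above for the limit flag. By local triviality, almost all of these members contain $i$-dimensional balls of a fixed radius with bounded centers. These balls have disjoint relative interiors, whereas a bounded part of $\operatorname{rbd}Q_{i+1}(t)$ has finite area.

Let $\widehat Q$ be the polyhedral cone generated by the members of $\mathcal R$. It is contained in every $Q_{i+1}(t)$. Let $a$ be the projection of $\bar e$ onto $\operatorname{span}\{u_1,\dots,u_{i+1}\}$. Since $e\in\operatorname{int}K^*$, the functional $\langle a,\cdot\rangle$ is positive on $\widehat Q\setminus\{0\}$.

Let $B$ be a facet of a member of $\mathcal R$ with $a\notin\operatorname{span}B$. Every member has such a facet, because it is pointed. The induction hypothesis provides a parallel flag through $B$ and that member. Lemma 4.4 applies to this flag and produces a second member of $\mathcal R$ containing $B$. So $\dim\widehat Q=i+1$, and $\mathcal R$ is a set of facets of $\widehat Q$ that is closed under crossing ridges whose span does not contain $a$.

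Take a polytope that is a base of the dual of $\widehat Q$ in its span. Facets correspond to its vertices, and the admissible ridges correspond to the edges on which $\langle a,\cdot\rangle$ is not identically zero. The maximum of $\langle a,\cdot\rangle$ on this polytope is positive. Every vertex is joined to the maximizing face by a strictly increasing edge path, and the graph of that face is connected. All these edges are admissible, so $\mathcal R$ contains every facet of $\widehat Q$.

The facet inequalities of $\widehat Q$ are therefore valid on $Q_{i+1}(t)$. Thus $Q_{i+1}(t)=\widehat Q$, which completes the induction.

Put $Q=Q_r$. Each inner unit facet normal of $Q$ is the vector $u_r$ of a parallel flag, so $\sigma_tQ^*\subset K^*$. Together with $\sigma_t^{-1}(K)=Q$ and Moreau's decomposition, this gives (11). □

**Lemma 4.6** *For $c$ outside finitely many hyperplanes of $\mathbb R^r$, the map $t\mapsto\sigma_tc$ is an isoparametric immersion of $X$. Its leaves are the sets $\{\sigma_tc'\mid t\in X\}$. They are $H$-invariant, and $K$ and $K^*$ are unions of leaves. Every focal hyperplane in a normal space is invariant under $\Pi_K$.*

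*Proof* Let $U\subsetneq\mathbb R^r$ be a subspace with $\bar e\in U$ and $\Pi_QU\subset U$. We first show that $U$ lies in one of finitely many hyperplanes that depend only on $Q$ and $\bar e$.

The cone $Q\cap U$ is proper in $U$, and its dual there is $Q^*\cap U$. If one of its facets lies in a ridge $B$ of $Q$, then $U\subset\operatorname{span}B+\mathbb R\bar e$. Otherwise each of its facets meets the relative interior of a facet of $Q$, and the two have the same normal. In that case $U$ is spanned by facet normals of $Q$. This proves the assertion.

For a nonzero tangent vector $\xi$ of $X$, let $U_\xi=\ker d\sigma(\xi)$. This subspace is proper, because $\sigma$ is an immersion, and it contains $\bar e$. It is $\Pi_Q$-invariant, because (11) gives

$$\|(\sigma_s-\sigma_t)\Pi_Qc'\|\le\|(\sigma_s-\sigma_t)c'\|.$$

So $t\mapsto\sigma_tc$ is an immersion whenever $c$ avoids the hyperplanes above. Since $\dim X=n-r$ and $\sigma^Td\sigma=0$, its normal space is $\sigma_t\mathbb R^r$, and the fields $\sigma_tc'$ are parallel.

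By the Ricci equation, the shape operators commute. For a common eigenvector $\xi$, there is a linear form $\alpha$ with

$$d\sigma(\xi)c'=\alpha(c')\,d\sigma(\xi)c,\qquad\alpha(c)=1.$$

The hyperplane $\ker\alpha=U_\xi$ belongs to our finite list, so only finitely many forms $\alpha$ occur. The principal curvatures $-\alpha(c')$ are therefore constant. The focal hyperplanes are the sets $\sigma_t(\ker\alpha)$. The remaining claims follow from (11) and $\sigma_{ht}=h\sigma_t$. □

### 4.4 The classification

It remains to exclude inhomogeneous isoparametric hypersurfaces. Kramer [13] used topological methods to study those with one homogeneous focal submanifold. When both are homogeneous, a short argument is available.

**Lemma 4.7** *Suppose that a compact connected orthogonal group $H$ preserves an isoparametric hypersurface of a sphere and is transitive on both focal submanifolds. Then the hypersurface is homogeneous.*

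*Proof* By (I3), we may assume it is of Clifford type with $m\ge3$. Then $l$ is even, so one multiplicity $a$ is even and the other, $b$, is odd. Let $Y_a$ and $Y_b$ be the focal submanifolds of dimensions $2a+b$ and $a+2b$. Morse theory for height functions [17] gives

$$Y_a\simeq S^a\cup e^{a+b}\cup e^{2a+b},\qquad Y_b\simeq S^b\cup e^{a+b}\cup e^{a+2b}.$$

So $\pi_b(Y_b)=\mathbb Z$. By Serre's finiteness theorem, $\pi_b(Y_a)$ is finite unless $b=2a-1$.

*Case 1: $b\ne2a-1$.* Fix $p\in Y_a$ and a point $p'\in Y_b$ nearest to $p$. Even homotopy groups of compact Lie groups are finite. The homotopy sequences of $Y_a=H/H_p$ and $Y_b=H/H_{p'}$ therefore show that both maps

$$\pi_b(H_p)\to\pi_b(H)\to\pi_b(Y_b)$$

have images of finite index. Hence the orbit map $H_p\to Y_b$, $h\mapsto hp'$, is not null-homotopic.

This map factors through the $b$-sphere of unit normals to $Y_a$ at $p$, so it must cover that sphere. Thus $H$ is transitive on the unit normal bundle of $Y_a$, and hence on the hypersurface.

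*Case 2: $b=2a-1$.* Here $l=3a$. The power of two $d(m)\ge m$ divides $a$, which forces $m=a\in\{4,8\}$.

In suitable coordinates on $\mathbb R^l\times\mathbb R^l$, we have $S_0(u,v)=(u,-v)$ and $S_i(u,v)=(J_i^Tv,J_iu)$ for $1\le i\le m$. The $J_i$ preserve a splitting of $\mathbb R^l$ into three $m$-dimensional summands. The set $M_+$ is given by $\|u\|=\|v\|$ and $v\perp J_iu$ for all $i$.

We check that a quadratic form $q_1(u)+\langle Tu,v\rangle+q_2(v)$ vanishing on $M_+$ belongs to the span of the $S_i$. Replacing $v$ by $-v$ separates the mixed term from the others.

- Since $l>2m$, any two unit vectors $u,u'$ have a common admissible unit vector $v$. So $q_1(u)+q_2(v)$ is a multiple of $\|u\|^2-\|v\|^2$.
- We have $Tu=\sum\lambda_i(u)J_iu$. The $2m$ vectors $J_iu,J_iu'$ are independent when $u,u'\neq0$ lie in different summands, and hence for generic $u,u'$. Linearity then gives $\lambda(u)=\lambda(u+u')=\lambda(u')$. So $T\in\operatorname{span}\{J_i\}$.

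Thus $H$ normalizes $\operatorname{span}\{S_i\}$. A point $x\in M_-$ determines its coefficients $c_i=\langle S_ix,x\rangle$. So the identity component $H_0$ of the stabilizer of $S_0$ is transitive on the unit sphere of $\mathbb R^l\times\{0\}$.

The group $H_0$ commutes with the symmetric involution $S_0\cdots S_m$, which is therefore scalar on $\mathbb R^l\times\{0\}$. This involution commutes with every $S_i$, so it equals $\pm I$. If $m=4$, the hypersurface is then homogeneous by (I3).

If $m=8$, the algebra generated by the $S_iS_j$ with $i,j\ge1$ acts on $\mathbb R^{24}=\mathbb R^8\otimes\mathbb R^3$ as $\mathbb R^{8\times8}\otimes I$. Since $H_0$ normalizes this algebra, it preserves the dimension of the submodule generated by a vector. That dimension takes the values $8$, $16$ and $24$, which contradicts transitivity. □

**Theorem 4.1** *A proper cone $K$ has finitely many exposed faces up to $\operatorname{Aut}K\cap O(n)$ if and only if it is spectral polyhedral.*

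*Proof* For an invariant convex body in a polar representation, the orbits of faces correspond bijectively to the Weyl group orbits of faces of its intersection with a section [2]. Applied to an invariant base of $K$, this proves the "if" part.

Conversely, take the isoparametric foliation of Lemma 4.6 and split it as in (I1). Then $e\in V_0$, since the leaf of $e$ is a point. The group $H$ preserves every leaf, so it fixes $V_0$ and preserves each $V_j$.

Suppose $M_j$ has codimension two in $V_j$, and let $z\in V_j$ be a nonzero point of a focal leaf. We show that $H$ is transitive on this leaf.

The space $V'=V_0\oplus\mathbb Rz$ is an intersection of focal hyperplanes in a normal space, so it is $\Pi_K$-invariant. Thus $K\cap V'$ is a proper polyhedral cone in $V'$, with dual $K^*\cap V'$. Let $x\notin V_0$ generate one of its extreme rays. The conjugate face spans $V'\cap x^\perp$, which differs from $V_0$ because $\langle x,e\rangle>0$. So there is $y\in K^*\cap V'$ with $y\perp x$ and $y\notin V_0$.

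The leaves through $x$ and $y$ are translates of nonzero multiples of the leaf through $z$. They therefore have the same tangent space $T$ at these points. Let $E$ be the face of $K$ with $x\in\operatorname{ri}E$, so that $y\in E^\triangle$. The leaf of $x$ lies in $K$, which gives $T\perp E^\triangle$. The leaf of $y$ lies in $K^*$, which gives $T\perp E$. By Lemma 4.1(a),

$$\mathfrak hx\subset T\subset[E]+\mathfrak hx,$$

and hence $T=\mathfrak hx$. The orbit of $x$ is thus open and closed in its leaf, and the same holds for $z$.

By Lemma 4.7 and (I2), every $M_j$ is homogeneous. By (I1), the leaves are the orbits of a polar group that fixes $e$ and has section $\sigma_t\mathbb R^r$. This group preserves $K$, and $K\cap\sigma_t\mathbb R^r=\sigma_tQ$ is polyhedral. □

**Corollary 4.1** *A convex body has finitely many exposed faces up to its affine symmetries if and only if it is affinely equivalent to a body that is invariant under a polar group and meets a section in a polytope.*

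*Proof* The symmetry group is compact and fixes the centroid, so we may take it to be orthogonal. Apply Theorem 4.1 to the cone over the body, with $e$ on the axis. The polar group constructed there fixes $e$, so it preserves the base. The converse is [2]. □

## 5 The cones on which skew products give error bounds

**Theorem 5.1** *For a semialgebraic proper cone $K$, the following are equivalent.*

(a) *Some skew product gives a generic error bound for some positive definite $M$.*

(b) *Some skew product gives (3), for every $F$, at every strictly complementary solution with positive definite Jacobian.*

(c) *$K$ is spectral polyhedral.*

*Proof* Let $H=\operatorname{Aut}K\cap O(n)$, with Lie algebra $\mathfrak h$. Every skew product has $\mathfrak l\subset\mathbb RI+\mathfrak h$, and a basis of $\mathfrak h$ gives one with equality.

(c) ⇒ (b). By Theorem 4.1 and Lemma 4.1(a), this largest skew product has defect zero at every strictly complementary pair. Apply Theorem 3.1(b).

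(b) ⇒ (a). The semialgebraic set $C(K)$ has dimension $n$. Replacing each fibre $K^*\cap x^\perp$, or each fibre $K\cap y^\perp$, by its relative boundary lowers the dimension. So the solution is strictly complementary for almost every $q$.

(a) ⇒ (c). Let $\Omega$ be the semialgebraic set of strictly complementary pairs that have defect zero for $\mathfrak l=\mathbb RI+\mathfrak h$. It is dense in $C(K)$, by Theorem 3.1(a) and the previous paragraph.

At a pair in $\Omega$ with face $E$, consider the map

$$H\times\operatorname{ri}E\times\operatorname{ri}E^\triangle\to\mathbb R^n,\qquad(h,x,y)\mapsto h(x-y).$$

Its derivative at $h=I$ has range $\{u-v\mid(u,v)\in S\}$, which is $\mathbb R^n$ by (5). By uniqueness in Moreau's decomposition, the faces of all nearby pairs lie in the orbit of $E$.

Since $\Omega$ has finitely many connected components, it lies in finitely many sets $H\cdot(E_j\times E_j^\triangle)$. These sets are closed, so they cover $C(K)$.

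Now let $E$ be any exposed face. A pair in $\operatorname{ri}E\times\operatorname{ri}E^\triangle$ lies in some $hE_j\times hE_j^\triangle$. Then $E\subset hE_j$ and $E^\triangle\subset hE_j^\triangle$, so $E=hE_j$. Theorem 4.1 gives (c). □

**Corollary 5.1** *Let $K$ be a semialgebraic proper cone for which $\{g\in\operatorname{Aut}K\mid|\det g|=1\}$ is compact. Then some product, skew or not, gives a generic error bound if and only if $K$ is linearly isomorphic to a spectral polyhedral cone.*

*Proof* A change of variables $(x,y)\mapsto(Bx,B^{-T}y)$ preserves positive definiteness and changes (2) only by bounded factors. After a suitable such change, $\mathfrak g=\mathbb RI+\mathfrak h$. Every product then has the same $\mathfrak l$ as a skew one, and Theorem 5.1 applies. □

**Remark 5.1** For the epigraphs of the spectral, nuclear and Ky Fan norms, the two-sided orthogonal group has finitely many orbits of faces. Lemma 4.1(a) therefore shows that the product

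$$(t,X)\bullet(s,Y)=\big(ts+\langle X,Y\rangle,\ XY^T-YX^T,\ X^TY-Y^TX\big)$$

has property (b).

Skewness cannot be dropped from Theorem 5.1. A power cone with rational $\alpha\ne1/2$ is semialgebraic and has a generic error bound by Remark 3.1, but it is not spectral polyhedral.

## 6 Conclusion and future direction

At a strictly complementary solution with positive definite Jacobian, a product-type merit function gives a Lipschitz error bound exactly when its defect vanishes. For skew products on semialgebraic cones, the defect can vanish generically only on spectral polyhedral cones, and on those it can be made to vanish at every strictly complementary pair. In this setting, the construction of [15] extends from the circular cone to the matrix cones mentioned there and their polar analogues, and to no other cone.

The main remaining question concerns noncompact automorphism groups. The exponential cone, the power cones and the nonsymmetric homogeneous cones all have finitely many orbits of faces, but some of these orbits are not compact, and the extremal arguments of Sect. 4 do not apply. We do not know a classification of such cones.
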